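# Individual Loadings in Short Panels of High-Dimensional Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In the instrumental factor model, the part of a loading that observed characteristics leave unexplained is an incidental parameter, and the available consistency results require the number of periods $T$ to diverge. This paper shows that with functional data and $K$ factors, $K+1$ periods can be enough. We read additional characteristics off the curves and add them to the projection. We assume relevant instruments, independent units, a fourth-moment condition and a known bound on serial dependence. The estimator is then consistent for fixed $T$ whenever the covariance operators of the unexplained loadings and of the errors are mutually singular. For Gaussian loadings and errors, no estimator is consistent otherwise. We also prove an oracle inequality for arbitrary loadings under separable Gaussian errors. It yields a sharp result when the coefficient curves of the omitted characteristics are Gaussian with the error covariance. Up to the usual first-stage terms, the estimator then attains the mean squared error rate of an oracle who observes those characteristics, whenever that rate is faster than $1/T$.

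## 1 Introduction

Latent factor models are a standard way to summarize a panel of $N$ units observed over $T$ periods. Principal component analysis (hereafter, PCA) estimates them well when both dimensions are large; see Bai (2003) for scalar data and Tavakoli et al. (2021) for functional data. For short panels, Fan et al. (2016) first project the data on observed characteristics of the units. Kim and Kim (2023) carry this idea to panels of curves with their instrumental factor model and functional projected PCA (hereafter, FPPCA).

Projection solves only part of the problem. The loading of unit $i$ is $\lambda_i=g(X_i)+\gamma_i$, where $\gamma_i$ collects whatever the characteristics $X_i$ omit. The factors and $g$ can be estimated with $T$ fixed. The estimator of $\gamma_i$, however, is a time-series regression, and its mean squared error contains the term $1/T$ (Kim and Kim, 2023, Corollary 3.1). For scalar data this is expected, since $\gamma_i$ is an incidental parameter in the sense of Neyman and Scott (1948). The limitation matters whenever the units themselves are of interest, as when one wants each weather station's exposure to a common temperature factor.

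We ask whether the limitation survives when the observations are curves. We give three results, all for relevant instruments, independent units and a known bound on the serial dependence of the errors.

1. Let $C$ and $\Sigma$ describe the covariances of the unexplained loadings and the errors. Suppose the ranges of their square roots have only zero in common. Under a fourth-moment condition, the loadings are then consistently estimable for every fixed $T\ge K+1$, without knowledge of $C$ or $\Sigma$. If the ranges overlap and the loadings and errors are Gaussian, no estimator improves on the order $1/T$.
2. Under separable Gaussian errors, the estimator satisfies an oracle inequality for arbitrary loadings. The number of coefficients used from each curve may be proportional to $N$, and the bound does not involve the condition number of $\Sigma$.
3. Suppose in addition that the coefficient curves of the omitted characteristics are Gaussian with covariance $\Sigma$. Up to first-stage terms, the estimator then matches an oracle who observes these characteristics, whenever the oracle improves on $1/T$. With fixed numbers of periods, instruments and linearly entering omitted characteristics, the $N$ loadings are estimated at the root-$N$ rate in average squared norm.

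Our estimation strategy builds on the maximum noise fraction transform of Green et al. (1988). The closest theory is that of Leeb and Romanov (2021) and Gavish et al. (2023), who study spectral shrinkage after whitening by a known or an estimated noise covariance. They take the rank to be fixed and the noise spectrum to be bounded away from zero, in a regime where the signal cannot be estimated consistently. Here the rank may be infinite, the noise covariance is compact, and no pure-noise sample is available.

In functional data analysis, Descary and Panaretos (2019) separate smooth from rough variation by best linear prediction. Hörmann and Jammoul (2022) recover curves from measurement noise on a dense grid. Our errors are themselves curves, and they may be exactly as smooth as the loadings. That infinite-dimensional noise can permit perfect inference is an old theme; see Root (1963), Delaigle and Hall (2012), and Lev et al. (2015). The range condition is also classical: it says that the parallel sum of the two operators vanishes (Fillmore and Williams, 1971). Our contribution is to exploit it in a short panel with both operators and the factors unknown, and to obtain sharp rates. The main step is a leave-one-out bound, in the spirit of Abbe et al. (2020), for the noise retained in each direction.

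Section 2 presents the model and the estimator, and Section 3 the theory. Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

**Notation and Preliminaries:** Let $\mathcal H=L^2[0,1]$, with a fixed orthonormal basis $\{\varphi_j\}$. Let $\mathcal H_d$ be the span of the first $d$ basis functions, and let $\pi_d:\mathcal H\to\mathbb R^d$ return the first $d$ coefficients. For an array $A=(a_{ij})$ of curves, $\|A\|^2=\sum\|a_{ij}\|^2$, and $A^*A$ is the matrix of inner products of its columns. For matrices and operators, $\|\cdot\|$ is the Hilbert–Schmidt norm, $\|\cdot\|_\infty$ the operator norm, and $\psi_k$ the $k$-th largest eigenvalue. For a positive operator $A$, we write $\|v\|_A^2=\langle v,Av\rangle$.

## 2 Instrumental Factor Model

### 2.1 Model

We observe characteristics $X_i$ and curves
$$y_{it}(r)=\sum_{k=1}^K\lambda_{ik}(r)f_{tk}+\varepsilon_{it}(r),\qquad \lambda_{ik}(r)=g_k(X_i,r)+\gamma_{ik}(r),$$
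for $i\le N$ and $t\le T$. In matrix form,
$$Y=\Lambda F'+\varepsilon,\qquad \Lambda=G(X)+\Gamma.$$
The factors are treated as nonrandom, with $F'F=TI_K$. The number $K$ is fixed and known, and $T\ge K+1$. We write $\gamma_i\in\mathcal H^K$ and $\varepsilon_i\in\mathcal H^T$ for the rows of $\Gamma$ and $\varepsilon$.

Let $\Phi(X)$ be an $N\times m$ matrix of sieve functions of the characteristics. Let $P$ be the projection onto its columns, and put $n=N-m$.

### 2.2 Estimation

The FPPCA estimator $\widehat F$ is $\sqrt T$ times the $K$ leading eigenvectors of $Y^*PY$. The two components of the loadings are estimated by
$$\widehat G=PY\widehat F/T,\qquad \widehat\Gamma=(I-P)Y\widehat F/T.$$
The idea of our second step is as follows. Suppose that for some curve $v$, $\langle\varepsilon_{it},v\rangle$ varies much less than $\langle\gamma_{ik},v\rangle$. Then $\langle\widehat\gamma_{ik},v\rangle$ is an almost error-free characteristic of unit $i$. Such curves can be found by comparing $\widehat\Gamma$ with the residuals.

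Let $\widehat F_\perp$ be an orthonormal basis of the complement of $\widehat F$ in $\mathbb R^T$, and let $(\widehat u_{is})=(I-P)Y\widehat F_\perp$. Define
$$\widehat\Sigma_d=\frac{1}{n(T-K)}\sum_{i,s}(\pi_d\widehat u_{is})(\pi_d\widehat u_{is})',\qquad M_{ij}=\frac Tn\sum_{k=1}^K(\pi_d\widehat\gamma_{ik})'\,\widehat\Sigma_d^{-1}(\pi_d\widehat\gamma_{jk}).$$
Let $\Pi$ project onto the eigenvectors of the $N\times N$ matrix $M$ whose eigenvalues exceed a threshold $\tau$. Set $\Pi=0$ if $\widehat\Sigma_d$ is singular. Our estimator is
$$\widetilde\Lambda=\widehat G+\Pi\widehat\Gamma=\frac1T(P+\Pi)Y\widehat F .$$
This is the FPPCA formula for $\widehat G$, with the leading eigenvectors of $M$ added to the observed characteristics.

Loadings are identified up to rotation. We let $O$ be the orthogonal factor in the polar decomposition of $F'\widehat F$, and use the loss
$$\mathcal L=\frac1N\|\widetilde\Lambda-\Lambda O\|^2 .$$

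## 3 Asymptotic Theory

Two assumptions are maintained throughout.

**Assumption 3.1 (Instruments).** *$P$ has rank $m$, with $1\le m=O(\sqrt N)$. Moreover $\|\Lambda\|^2=O_p(N)$, and $\psi_K(\Lambda^*P\Lambda/N)\ge c_{min}>0$ with probability approaching one.*

**Assumption 3.2 (Errors).** *The $\varepsilon_i$ are iid, centered, and independent of $(X,\Lambda)$. There are an injective trace-class operator $\Sigma$ on $\mathcal H$ and a constant $\kappa$, neither depending on $(N,T)$, such that*
$$I_T\otimes\Sigma\preceq \operatorname{Cov}(\varepsilon_i)\preceq\kappa\, I_T\otimes\Sigma .$$

Assumption 3.1 is the usual relevance condition. Assumption 3.2 allows unknown serial correlation and heteroskedasticity over time. Only an upper bound on $\kappa$ is needed to choose $\tau$. Independence across units is stronger than the weak dependence allowed by Kim and Kim (2023).

### 3.1 Consistency with Fixed $T$

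**Assumption 3.3 (Loadings and moments).**

*(i) The $\gamma_i$ are iid, centered and independent of $X$, with trace-class covariance $C$ on $\mathcal H^K$. In addition, $\|(I-P)G(X)\|^2=o_p(N)$.*

*(ii) For some $\mu<\infty$ and all $v\in\mathcal H^T$, $\mathbb E\langle\varepsilon_i,v\rangle^4\le\mu(\mathbb E\langle\varepsilon_i,v\rangle^2)^2$.*

Write $\Sigma_K=I_K\otimes\Sigma$. We call the two covariances *mutually singular* if
$$\operatorname{ran}C^{1/2}\cap\operatorname{ran}\Sigma_K^{1/2}=\{0\}.\tag{S}$$
In finite dimensions, with $\Sigma$ injective, (S) forces $C=0$. For curves it can hold with $C$ of infinite rank, as Section 4 shows.

**Theorem 3.1.** *Suppose Assumptions 3.1–3.3 hold, and let $N\to\infty$ with $T$, $F$ and the laws of $\gamma_i$ and $\varepsilon_i$ fixed.*

*(i) Suppose (S) holds, $\tau>\kappa$ is fixed, $d\to\infty$ and $d=o(\sqrt N)$. Then*
$$\mathcal L=o_p(1),\qquad \frac1N\|\Pi\widehat\Gamma-\Gamma O\|^2=o_p(1).$$

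*(ii) Suppose (S) fails, and $\gamma_i$ and $\varepsilon_i$ are Gaussian. There is $c>0$, depending only on $(C,\Sigma)$, such that every estimator $\bar\Lambda$ satisfies*
$$\mathbb P\Big(\frac1N\|\bar\Lambda-\Lambda\|^2\ge\frac cT\Big)\to1 .$$
*This holds even if $\bar\Lambda$ uses $F$, $G$ and the laws of $\gamma_i$ and $\varepsilon_i$.*

In the Gaussian case there is thus a dichotomy: either $K+1$ periods suffice, or no fixed number does. The rotation does not affect part (ii), because an estimator that knows $F$ can compute $O$.

### 3.2 Convergence Rate

**Assumption 3.4 (Separable Gaussian errors).** *$\varepsilon_i\sim N(0,Z\otimes\Sigma)$ for an unknown $T\times T$ matrix $Z$.*

We now drop Assumption 3.3, so the loadings may be arbitrary constants. Write $\Lambda=\Phi(X)B+\Gamma$ in any way, with the sieve error included in $\Gamma$, and put
$$C_N=\frac1N\sum_{i,k}\gamma_{ik}\otimes\gamma_{ik},\qquad C_d=\pi_dC_N\pi_d^*,\qquad \Sigma_d=\pi_d\Sigma\pi_d^* .$$
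Consider uncorrelated random curves $\gamma$ and $e$ with second-moment operators $C_N$ and $\Sigma/T$. Let $\bar e$ be the best linear predictor of $e$ from $\pi_de$. Define
$$r_d=\min_D\mathbb E\|\gamma-D\pi_d(\gamma+e)\|^2,\qquad s_d=\min_D\mathbb E\|\bar e-D\pi_d(\gamma+e)\|^2,$$
$$q_d=\operatorname{tr}\{C_d(C_d+\Sigma_d/T)^{-1}\},$$
where $D$ ranges over linear maps from $\mathbb R^d$ to $\mathcal H$. Thus $r_d$ and $s_d$ measure how well a linear oracle separates signal from noise using $d$ coefficients, and $q_d$ is its effective number of parameters.

**Theorem 3.2.** *Suppose Assumptions 3.1, 3.2 and 3.4 hold. There is an absolute constant $c_0$ such that, if $\tau\ge c_0K\kappa$ is fixed and $d\le N/(c_0K^2\kappa)$, then as $N\to\infty$, with $T$ fixed or growing,*
$$\mathcal L=O_p\Big(r_d+s_d+\frac{q_d}{NT}+\frac m{NT}+\frac m{N^2}\Big).$$

The last two terms come from the first stage, and they already appear in the FPPCA rate for $G(X)$. The price of learning the filter is $q_d/(NT)$, which can be far smaller than $d/(NT)$. Since
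$$r_d+s_d\le \frac{2\operatorname{tr}\Sigma}T+\sum_{j>d}\|\varphi_j\|_{C_N}^2\quad\text{and}\quad q_d\le d,$$
the new terms never exceed the order $1/T$, apart from truncation. The proof gives $c_0=2048$, which we have not tried to optimize.

### 3.3 Omitted Characteristics

We now let $\Gamma$ be a series in unobserved characteristics, as $G(X)$ is in the observed ones.

**Assumption 3.5 (Omitted characteristics).** *$\Lambda=\Phi(X)B+\Gamma$ with $\gamma_{ik}=\sum_j\xi_{ij}b_{jk}$. Here $X$, $B$ and $\xi=(\xi_{ij})$ are nonrandom, $\sum_j\xi_{ij}^2<\infty$, and the curves $b_{jk}$ are independent $N(0,\Sigma)$.*

The scores $\xi_{ij}$ may be basis functions of any number of omitted variables, and may be related to $X$ in any way. Let $c_1,\dots,c_N$ be the eigenvalues of $\xi\xi'/N$, and define
$$\vartheta=\sum_{j=1}^N\min\Big\{c_j,\frac1{NT}\Big\}.$$

**Theorem 3.3.** *Suppose Assumptions 3.1, 3.2, 3.4 and 3.5 hold.*

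*(i) Every estimator $\bar\Lambda$, even one that uses $(\xi,B,F,Z,\Sigma)$, satisfies*
$$\mathbb P\Big(\frac1N\|\bar\Lambda-\Lambda\|^2\ge\frac{K\operatorname{tr}\Sigma}{4}\,\vartheta\Big)\ge\frac1{12}.$$

*(ii) Choose $\tau$ and $d$ as in Theorem 3.2, with $d/N$ bounded away from zero. If $T\vartheta\to0$, then*
$$\mathcal L=O_p\Big(\vartheta+\frac m{NT}+\frac m{N^2}\Big).$$

Apart from the first-stage terms, failing to observe the characteristics therefore costs only a constant factor. This holds for each design $\xi$, each injective $\Sigma$ and each basis $\{\varphi_j\}$, with the same $\tau$ and $d$. The condition $T\vartheta\to0$ says that the oracle itself improves on $1/T$.

If $p$ omitted characteristics enter linearly, then $\vartheta\le p/(NT)$. If $c_j=O(j^{-2\alpha-1})$, then $\vartheta=O((NT)^{-2\alpha/(2\alpha+1)})$, the usual nonparametric rate with an observed regressor.

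## 4 Examples

Our first example shows that (S) needs no difference in smoothness between loadings and errors.

**Proposition 4.1 (Random coefficient curves).** *Let $C=\sum_{j\ge1}w_j\,b_j\otimes b_j$, where $w_j>0$, $\sum_jw_j=1$, and the $b_j$ are independent $N(0,\Sigma_K)$. Then (S) holds for almost every draw of $(b_j)$.*

Averaged over the draw, $C$ equals $\Sigma_K$. Nevertheless, almost every realization is singular with respect to $\Sigma_K$.

The second example has nonrandom loadings. Each unit responds by its own amount to events at common but unknown dates.

**Proposition 4.2 (Jumps).** *Let $\Sigma$ be the covariance of Brownian motion, with eigenfunctions $\varphi_j$. Fix distinct $r_1,\dots,r_p\in(0,1)$ and $u_1,\dots,u_p\in\operatorname{ran}\Sigma^{1/2}$. Suppose $\Lambda=\Phi(X)B+\Gamma$, where each $\gamma_{ik}$ is a linear combination of the curves $h_l(r)=1\{r>r_l\}+u_l(r)$. Under the conditions of Theorem 3.2, if $d\to\infty$, then*
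$$\mathcal L=O_p\Big(\frac1{Td}+\frac m{NT}+\frac m{N^2}\Big).$$

Here using $d$ coefficients acts like multiplying the number of periods by $d$. The jumps are essential. If iid loadings vary only in the span of the smooth curves $u_l$, then (S) fails unless $C=0$.

## 5 Conclusion

With functional data, the unexplained part of a loading need not suffer from the incidental parameter problem. Under our assumptions, mutual singularity of two covariance operators is sufficient for consistency with $K+1$ periods, and it is necessary in the Gaussian case. With separable Gaussian errors and the random coefficients of Section 3.3, the curves reveal omitted characteristics as accurately, in order, as observing them would, up to first-stage terms.

Several questions remain. We do not claim that (S) is necessary for non-Gaussian loadings, where nonlinear filters may do better. The fastest rates use about $N$ coefficients per curve, and so presuppose finely recorded data. Cross-sectional dependence and data-driven choices of $\tau$ and $d$ are left for future work.

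# Appendix

## A Bounded Linear Operators

We use the lemma of Douglas (1966) in two forms. First, $\operatorname{ran}(AA^*)^{1/2}=\operatorname{ran}A$. Second, if $0\preceq\Omega\preceq\kappa\Psi$, then $\operatorname{ran}\Omega^{1/2}\subset\operatorname{ran}\Psi^{1/2}$ and $\Omega=\Psi^{1/2}\Xi\Psi^{1/2}$ with $\|\Xi\|_\infty\le\kappa$.

**Lemma A.1.** *Let $C$ and $\Psi$ be positive operators on $\mathcal H^K$, with $\Psi$ injective and $\operatorname{ran}C^{1/2}\cap\operatorname{ran}\Psi^{1/2}=\{0\}$. For all $a,z\in\mathcal H^K$ and $\eta>0$, there is $b\in\bigcup_d\mathcal H_d^K$ with $\|a-b\|_C\le\eta$ and $\|\Psi^{1/2}b-z\|\le\eta$.*

*Proof.* Suppose $(y_1,y_2)$ is orthogonal to all the pairs $(C^{1/2}b,\Psi^{1/2}b)$. Then $C^{1/2}y_1=-\Psi^{1/2}y_2$, so both sides vanish and $y_2=0$. Hence $(y_1,y_2)$ is orthogonal to $(C^{1/2}a,z)$, which therefore lies in the closure of those pairs. □

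**Lemma A.2.** *Let $W$ and $U$ be matrices with $U'U$ invertible. Let $M=W(U'U)^{-1}W'$, and let $\Pi$ be its spectral projection for $(\tau,\infty)$.*

1. *$\|(I-\Pi)Wb\|^2\le\tau\|Ub\|^2$ for all $b$.*
2. *Each $x\in\operatorname{ran}\Pi$ equals $Wv$ for some $v$ such that $\|Uv\|^2\le\|x\|^2/\tau$ and $|\langle Uv,Ub\rangle|\le\tau^{-1}\|x\|\,\|\Pi Wb\|$ for all $b$.*
3. *The projection onto the columns of $\binom{W}{\sqrt\tau U}$ has upper-left block $M(M+\tau I)^{-1}$.*

*Proof.* Choose a basis $(v_j)$ such that the $Uv_j$ are orthonormal and the $Wv_j$ are orthogonal, with $\|Wv_j\|^2=\mu_j$. Then $MWv_j=\mu_jWv_j$, and the range of $\Pi$ is spanned by the $Wv_j$ with $\mu_j>\tau$. All three claims follow by expanding in this basis. In part 2, take $v$ in the span of the $v_j$ with $\mu_j>\tau$ and apply the Cauchy–Schwarz inequality. □

## B Proofs for Sections 3 and 4

### B.1 Preliminary Reduction

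Let $R=F'\widehat F/T$, so that $\|R\|_\infty\le1$.

**Lemma B.1.** *Under Assumptions 3.1 and 3.2,*
$$\|\widehat F-FO\|^2=O_p(T/N),\qquad \|F'\widehat F_\perp\|^2=O_p(T/N),\qquad \|R-O\|=O_p(1/N),$$
*and $N^{-1}\|\widehat G-P\Lambda O\|^2=O_p(m/(NT)+m/N^2)$.*

*Proof.* Conditionally on $(X,\Lambda)$,
$$\mathbb E\|\Lambda^*P\varepsilon\|^2\le\kappa T\|\Sigma\|_\infty\|\Lambda\|^2,\quad \mathbb E\|P\varepsilon\|^2\le\kappa mT\operatorname{tr}\Sigma,\quad \mathbb E\|P\varepsilon F\|^2\le\kappa mKT\operatorname{tr}\Sigma .$$
Thus $Y^*PY$ differs from $F\Lambda^*P\Lambda F'$ by $O_p(T\sqrt N)$ in operator norm. The latter matrix has rank $K$, and its $K$-th eigenvalue is at least $c_{min}NT$ with probability approaching one. By Lemma C.1(1), the principal angles between $F$ and $\widehat F$ are $O_p(N^{-1/2})$. Their cosines are the singular values of $R$, which gives the first three claims. The last follows from
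$$\widehat G-P\Lambda O=P\Lambda(R-O)+P\varepsilon FO/T+P\varepsilon(\widehat F-FO)/T.\qquad\square$$

Let $Q$ be an $N\times n$ matrix with orthonormal columns and $QQ'=I-P$. On the event that $R$ is invertible, define
$$W=\frac{Q'Y\widehat F}{\sqrt T}=S+E,\qquad U=\frac{Q'Y\widehat F_\perp}{\sqrt{T-K}}=S\Delta+\widetilde E,$$
where
$$S=\sqrt T\,Q'\Lambda R,\quad E=\frac{Q'\varepsilon\widehat F}{\sqrt T},\quad \widetilde E=\frac{Q'\varepsilon\widehat F_\perp}{\sqrt{T-K}},\quad \Delta=\frac{R^{-1}F'\widehat F_\perp}{\sqrt{T(T-K)}} .$$
Put $\delta=\|\Delta\|_\infty$. Since $T/(T-K)\le K+1$, Lemma B.1 gives $\delta^2=O_p(1/(NT))$ and $\delta\|S\|=O_p(1)$.

For an array $A$ and $a\in\mathcal H$, let $A[a]$ be the real matrix of inner products of its entries with $a$. For $v\in\mathcal H^K$ we use two conventions.

- $Wv\in\mathbb R^n$ has entries $\sum_k\langle W_{ik},v_k\rangle$. The vectors $Sv$ and $Ev$ are defined likewise.
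- $Uv$ is $(U[v_1],\dots,U[v_K])$, regarded as one vector. The vectors $(S\Delta)v$ and $\widetilde Ev$ are defined likewise.

Restricted to $\mathcal H_d^K$, the maps $W$ and $U$ are matrices, and $Q'MQ=W(U'U)^{-1}W'$ in any basis. Hence Lemma A.2 applies. From now on we write $M$ and $\Pi$ for $Q'MQ$ and $Q'\Pi Q$. We have
$$\widetilde\Lambda-\Lambda O=(\widehat G-P\Lambda O)+(I-P)\Lambda(R-O)+T^{-1/2}Q(\Pi W-S),$$
and therefore
$$\mathcal L\le\frac{3}{NT}\big\{\|(I-\Pi)S\|^2+\|\Pi E\|^2\big\}+O_p\Big(\frac m{NT}+\frac m{N^2}\Big).\tag{1}$$

Finally, let $P_0$ project $\mathbb R^n$ onto the span of the columns of the matrices $(Q'\Lambda)[a]$, $a\in\mathcal H_d$. It depends only on $(X,\Lambda)$, has rank at most $Kd$, and satisfies
$$\|U[a]\|\ge\|(I-P_0)\widetilde E[a]\|,\qquad a\in\mathcal H_d.\tag{2}$$

### B.2 Proof of Theorem 3.1

Parts 1–3 prove (i), and Part 4 proves (ii).

**Part 1: Sample moments.** Rotating $\widehat F$ or $\widehat F_\perp$ changes neither $\Pi$ nor the losses. We may thus assume that $O=I$, $\widehat F\to_pF$ and $\widehat F_\perp\to_pF_\perp$, where $F_\perp$ is an orthonormal basis of the complement of $F$.

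Let $\Omega$ be the covariance of $F'\varepsilon_i/\sqrt T$. Let $\bar\Sigma$ be the average covariance of the $T-K$ components of $F_\perp'\varepsilon_i$, and put $\Psi=I_K\otimes\bar\Sigma$. Both $\Omega$ and $\Psi$ lie between $\Sigma_K$ and $\kappa\Sigma_K$. Hence $\Omega\preceq\kappa\Psi$, and Lemma A.1 applies to $(C,\Psi)$.

Let $z$ be the $N\times Td$ matrix whose rows are the coefficients $\pi_d\varepsilon_{it}$, $t\le T$, standardized to have identity covariance. Then
$$\mathbb E\|z'z/N-I\|^2\le\frac{\mu(Td)^2}N\to0,\qquad \frac1N\mathbb E\big(\|Pz\|^2+\|P_0Q'z\|^2\big)\le\frac{(m+Kd)Td}N\to0 .$$
These bounds cover all linear combinations over time, including the random ones defined by $\widehat F$ and $\widehat F_\perp$. Consequently, uniformly over $v,v'\in\mathcal H_d^K$ with $\Psi$-norm at most one,
$$\begin{gathered}\langle Ev,Ev'\rangle/n=\langle v,\Omega v'\rangle+o_p(1),\qquad \langle\widetilde Ev,\widetilde Ev'\rangle/n=\langle v,\Psi v'\rangle+o_p(1),\\ \|P_0Ev\|+\|P_0\widetilde Ev\|=o_p(\sqrt n).\end{gathered}\tag{3}$$
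By (2), $\|Uv\|^2\ge(1-o_p(1))\,n\|v\|_\Psi^2$ uniformly on $\mathcal H_d^K$.

Call a vector *fixed* if it lies in $\bigcup_d\mathcal H_d^K$ and does not depend on $N$. For fixed $b$, the law of large numbers and Assumption 3.3(i) give
$$\|Sb\|\le\sqrt{nT}\,\|b\|_C+o_p(\sqrt n),\qquad \|(S\Delta)b\|=O_p(1).\tag{4}$$

**Part 2: Signal removed.** Take $a$ fixed and $\eta>0$. By Lemma A.1, choose a fixed $b$ with $\|a-b\|_C\le\eta$ and $\|b\|_\Psi\le\eta$. By Lemma A.2(1), (3) and (4),
$$\|(I-\Pi)Sa\|\le\|S(a-b)\|+\sqrt\tau\|Ub\|+\|Eb\|\le(\sqrt T+\sqrt\tau+\sqrt\kappa)\,\eta\sqrt n+o_p(\sqrt n).$$
Since $\eta$ is arbitrary, $\|(I-\Pi)Sa\|=o_p(\sqrt n)$.

**Part 3: Noise retained.** Let $x\in\operatorname{ran}\Pi$ with $\|x\|=\sqrt n$, and write $x=Wv$ as in Lemma A.2(2). Then $\|Uv\|\le\sqrt n$, so $\|v\|_\Psi\le1+o_p(1)$. By the triangle inequality, $Sv$ and $(S\Delta)v$ have norm $O_p(\sqrt n)$. Their columns lie in the range of $P_0$. For fixed $a$ and $b$, (3) and (4) therefore give, uniformly in $x$,
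$$\langle x,Ea\rangle/n=\langle v,\Omega a\rangle+o_p(1),\qquad \langle Uv,Ub\rangle/n=\langle v,\Psi b\rangle+o_p(1).$$

Write $\Omega=\Psi^{1/2}\Xi\Psi^{1/2}$ with $\|\Xi\|_\infty\le\kappa$. By Lemma A.1, choose a fixed $b$ with $\|b\|_C\le\eta$ and $\|\Psi^{1/2}b-\Xi\Psi^{1/2}a\|\le\eta$. Then
$$|\langle v,\Omega a-\Psi b\rangle|\le\eta\|v\|_\Psi,\qquad \|b\|_\Psi\le\kappa\|a\|_\Psi+\eta .$$
Take the supremum over $x$, and use Lemma A.2(2) and (4). This gives
$$\frac{\|\Pi Ea\|}{\sqrt n}\le\frac1\tau\,\frac{\|\Pi Eb\|}{\sqrt n}+(1+\sqrt T)\eta+o_p(1).\tag{5}$$

Let $\theta$ be the smallest constant such that $\|\Pi Ea\|/\sqrt n\le\theta\|a\|_\Psi+o_p(1)$ for every fixed $a$. By (3), $\theta\le\sqrt\kappa$. Letting $\eta\to0$ in (5) gives $\theta\le\theta\kappa/\tau$. Since $\tau>\kappa$, it follows that $\theta=0$.

Now sum Parts 2 and 3 over the basis vectors of $\mathcal H^K_{d_0}$, for a fixed $d_0$. The remaining coordinates contribute to $(\|S\|^2+\|E\|^2)/n$ at most $o_p(1)$ plus a tail of the traces of $C$ and $\Sigma$, multiplied by a constant. This tail vanishes as $d_0\to\infty$. By (1), $\mathcal L=o_p(1)$.

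The claim for $\Pi\widehat\Gamma$ follows from Lemma B.1, because $(I-P)\Lambda-\Gamma=(I-P)G-P\Gamma$ and $\mathbb E\|P\Gamma\|^2=m\operatorname{tr}C$.

**Part 4: Lower bound.** If (S) fails, we can rescale a nonzero element $h$ of the intersection so that $h\otimes h\preceq C$ and $h\otimes h\preceq\Sigma_K$. Then $(Fh)\otimes(Fh)\preceq T\operatorname{Cov}(\varepsilon_i)$. We may thus write
$$\gamma_i=\zeta_ih+\gamma_i',\qquad \varepsilon_i=\zeta_i'Fh/\sqrt T+\varepsilon_i',$$
where all four components are independent and Gaussian, and $\zeta_i,\zeta_i'$ are standard normal.

Reveal $\gamma_i'$ and $\varepsilon_i'$ to the estimator. The data then reduce to $\zeta_i+\zeta_i'/\sqrt T$, so the $\zeta_i$ are conditionally independent normals with variance $1/(1+T)$. By Lemma C.1(4), $\|\bar\Lambda-\Lambda\|^2$ is stochastically at least $\|h\|^2\chi^2_N/(1+T)$. The claim follows with $c=\|h\|^2/4$. □

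### B.3 Proof of Theorem 3.2

Take $c_0=2048$, and let $N$ be large enough that $n\ge N/2$. Condition on $(X,\Lambda,P\varepsilon)$, and write $\mathbb E_*$ for the conditional expectation. Then $\widehat F$, $S$ and $\Delta$ are constant, while the rows of $Q'\varepsilon$ remain iid $N(0,Z\otimes\Sigma)$ with $I\preceq Z\preceq\kappa I$. We work on the event $K\tau\delta^2\le1$, whose probability tends to one.

Write $|a|=\|a\|_\Sigma$ and $|v|=\|v\|_{\Sigma_K}$. The letter $c$ denotes constants that depend only on $(K,\kappa,\tau,\operatorname{tr}\Sigma)$. Since $S=\sqrt T\,Q'\Gamma R$,
$$\|S[a]\|^2\le NT\|a\|_{C_N}^2 .\tag{6}$$
Let $a_j$ be the $\Sigma$-orthogonal projection of $\varphi_j$ onto $\mathcal H_d$. Solving the two least squares problems coordinate by coordinate gives
$$r_d=\sum_j\min_{b\in\mathcal H_d}\Big\{\|\varphi_j-b\|_{C_N}^2+\frac{|b|^2}T\Big\},\qquad s_d=\sum_j\min_{b\in\mathcal H_d}\Big\{\|b\|_{C_N}^2+\frac{|a_j-b|^2}T\Big\}.\tag{7}$$

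**Part 1: Rank.** Let $\mathcal E$ be the event that, for all $v\in\mathcal H_d^K$ and $a\in\mathcal H_d$,
$$\|Ev\|\le2\sqrt{\kappa n}\,|v|,\qquad \|\widetilde E[a]\|\le2\sqrt{\kappa n}\,|a|,\qquad \|(I-P_0)\widetilde E[a]\|\ge\tfrac12\sqrt n\,|a| .$$
We have $Kd\le n/16$. In a $\Sigma$-orthonormal basis of $\mathcal H_d$, Lemma C.1(2) with $t=\sqrt n/5$ shows that $\mathcal E$ has probability at least $1-6e^{-n/50}$. On $\mathcal E$, (2) gives $\|Uv\|^2\ge n|v|^2/4$.

Let $q$ be the largest dimension of a subspace of $\mathcal H_d^K$ on which $\|Sv\|^2\ge n|v|^2$. On $\mathcal E$, the inequality $\|Wv\|^2\ge(\tau/3)\|Uv\|^2$ implies
$$\|Sv\|\ge\big(\sqrt{\tau/12}-2\sqrt\kappa\big)\sqrt n\,|v|\ge\sqrt n\,|v| .$$
Hence
$$M\text{ has at most }q\text{ eigenvalues above }\tau/3\text{ on }\mathcal E.\tag{8}$$
By (6), $\|Sv\|^2\le KNT\sum_k\|v_k\|^2_{C_N}$. So $q$ is at most $K$ times the number of eigenvalues of $T\Sigma_d^{-1}C_d$ that are at least $1/(2K)$. This gives $q\le K(2K+1)q_d$.

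**Part 2: Signal removed.** For $b\in\mathcal H_d$, Lemma A.2(1) gives $\|(I-\Pi)W[b]\|^2\le K\tau\|U[b]\|^2$. Thus, on $\mathcal E$,
$$\begin{aligned}\|(I-\Pi)S[\varphi_j]\|&\le\|S[\varphi_j-b]\|+\|E[b]\|+\sqrt{K\tau}\big(\|\widetilde E[b]\|+\delta\|S[b]\|\big)\\&\le c\big(\|S[\varphi_j-b]\|+\sqrt n\,|b|+\delta\|S[\varphi_j]\|\big).\end{aligned}$$
Square, minimize over $b$, and sum over $j$. By (6) and (7),
$$\|(I-\Pi)S\|^2\le c\,(NT\,r_d+\delta^2\|S\|^2).$$

**Part 3: Noise retained.** Split $E[\varphi_j]=E[a_j]+E[\varphi_j-a_j]$. By separability, the second term is independent of $\{(Q'\varepsilon)[a]:a\in\mathcal H_d\}$, and hence of $\Pi$ and $\mathcal E$. By (8),
$$\mathbb E_*\big[\|\Pi E[\varphi_j-a_j]\|^21_{\mathcal E}\big]\le K\kappa q\,|\varphi_j-a_j|^2 .$$
For the first term, apply Lemma B.2 below with $a=a_j$, and minimize over $b$. Sum over $j$, using (6), (7) and $\sum_j(|a_j|^2+|\varphi_j-a_j|^2)=\operatorname{tr}\Sigma$. We obtain
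$$\mathbb E_*\big[\|\Pi E\|^21_{\mathcal E}\big]\le c\,(NT\,s_d+q+1).$$
The theorem now follows from (1), Markov's inequality and $\delta\|S\|=O_p(1)$. □

### B.4 Lemma for Theorem 3.2

**Lemma B.2.** *In the setting of Section B.3, for all $a,b\in\mathcal H_d$,*
$$\mathbb E_*\big[\|\Pi E[a]\|^21_{\mathcal E}\big]\le c\,\big\{\|S[b]\|^2+n|a-b|^2+(q+1)|a|^2\big\}.$$

*Proof.* It suffices to show that, for $|a|=1$,
$$\mathbb E_*\big[\|\Pi E[a]\|^21_{\mathcal E}\big]\le c\,(\|S[a]\|^2+q+1).\tag{9}$$
Indeed, the lemma follows by applying (9) to $b/|b|$ and using
$$\mathbb E_*\|E[a-b]\|^2\le K\kappa n|a-b|^2,\qquad |b|^2\le2|a|^2+2|a-b|^2,\qquad q\le n.$$
The left side of (9) is at most $K\kappa n$, so we may also assume $\|S[a]\|^2\le n$.

*Step 1: Leaving out one direction.* Complete $a$ to a $\Sigma$-orthonormal basis of $\mathcal H_d$. In this basis, split the columns of $\mathbf W=\binom W{\sqrt\tau U}$ into the $K$ columns $\mathbf W_1$ that belong to $a$ and the remainder $\mathbf W_-$. The noise in $\mathbf W_1$ is independent of $\mathbf W_-$.

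Let $\mathbf P$ and $\mathbf P_-$ project onto the columns of $\mathbf W$ and $\mathbf W_-$. Let $H$ and $H_-$ be their upper-left $n\times n$ blocks. By Lemma A.2(3), $\Pi$ is the spectral projection of $H$ for $(1/2,1]$. Let $\Pi_-$ be that of $H_-$ for $(1/4,1]$.

Put $\rho=(I-\mathbf P_-)\mathbf W_1$, and let $\rho_1$ be its first $n$ rows. On $\mathcal E$, the bound $\|Uv\|^2\ge n|v|^2/4$ gives $\rho'\rho\succeq(\tau n/4)I_K$. Moreover,
$$H=H_-+zz',\qquad z=\rho_1(\rho'\rho)^{-1/2}.$$
Since $H_-\preceq H$, (8) gives $\operatorname{rank}\Pi_-\le q$ on $\mathcal E$.

*Step 2: The law of $\rho_1$.* Given $\mathbf W_-$, the matrix $\rho_1$ is Gaussian. Its mean has squared norm at most
$$(1+K\tau\delta^2)\|S[a]\|^2\le2\|S[a]\|^2 .$$
Each column of $\mathbf W_1$ has covariance at most $\kappa\operatorname{diag}(I_n,\tau I)$. The upper-right block $\mathbf P_{12}$ of $\mathbf P_-$ satisfies $\mathbf P_{12}\mathbf P_{12}'=H_--H_-^2$. So each column of $\rho_1$ has covariance at most
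$$\kappa\{(I-H_-)^2+\tau(H_--H_-^2)\}\preceq\kappa(I+\tau H_-).\tag{10}$$
Since $\operatorname{tr}H_-\le Kd$, our conditions on $\tau$ and $d$ give
$$\sqrt{2n}+\sqrt{K\kappa(n+\tau Kd)}\le(\sqrt2+\sqrt3)\sqrt{\tau n/c_0}\le\tfrac12\sqrt{\tau n/32}.$$
The covariance of the whole matrix $\rho_1$ has operator norm at most $2K\kappa\tau$. By Lemma C.1(3), the event $\mathcal E'=\{\|\rho_1\|^2\le\tau n/32\}$ therefore fails with probability at most $e^{-n/(512K\kappa)}$. By the Cauchy–Schwarz inequality, its complement contributes at most $c$ to (9). On $\mathcal E\cap\mathcal E'$ we have $\|z\|_\infty^2\le1/8$.

*Step 3: Comparing the projections.* The matrix $V=\Pi(I-\Pi_-)$ satisfies
$$HV-VH_-=\Pi zz'(I-\Pi_-).$$
Since $\|HV\|\ge\|V\|/2$ and $\|VH_-\|\le\|V\|/4$, it follows that $\|V\|\le4\|\Pi z\|\,\|z\|_\infty$. Hence, on $\mathcal E\cap\mathcal E'$,
$$\|\Pi z\|\le\|\Pi_-z\|+\|V\|\,\|z\|_\infty\le\|\Pi_-z\|+\tfrac12\|\Pi z\| .$$
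Thus $\|\Pi z\|\le2\|\Pi_-z\|$, and
$$\|V\|\le3\|\Pi_-z\|\le6\|\Pi_-\rho_1\|/\sqrt{\tau n}.$$
On $\mathcal E$ we also have $\|E[a]\|_\infty\le2\sqrt{\kappa n}$. Since $12\sqrt{\kappa/\tau}\le1$,
$$\|\Pi E[a]\|\le\|\Pi_-E[a]\|+\|V\|\,\|E[a]\|_\infty\le\|\Pi_-E[a]\|+\|\Pi_-\rho_1\| .$$

*Step 4: Expectations.* Bound the indicator of $\mathcal E\cap\mathcal E'$ by that of $\{\operatorname{rank}\Pi_-\le q\}$, an event determined by $\mathbf W_-$. On this event, given $\mathbf W_-$, the expectation of $\|\Pi_-E[a]\|^2$ is at most $K\kappa q$. By (10), the expectation of $\|\Pi_-\rho_1\|^2$ is at most $2\|S[a]\|^2+K\kappa(1+\tau)q$. This proves (9). □

### B.5 Proof of Theorem 3.3

**Part 1: Lower bound.** Subtract $\Phi(X)BF'$ from $Y$, and rotate the units by the eigenvectors of $\xi\xi'$. The rotated loadings are independent $N(0,Nc_j\Sigma)$, and the law of the errors is unchanged.

Split each error into independent parts with covariances $I_T\otimes\Sigma$ and $(Z-I_T)\otimes\Sigma$, and reveal the second. Each rotated loading is then observed with independent $N(0,\Sigma/T)$ noise. Its posterior is Gaussian with covariance $Nc_j(1+NTc_j)^{-1}\Sigma$.

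By Lemma C.1(4), $N^{-1}\|\bar\Lambda-\Lambda\|^2$ is stochastically at least the squared norm of a centered Gaussian vector. That squared norm has expectation
$$K\operatorname{tr}\Sigma\sum_j\frac{c_j}{1+NTc_j}\ge\tfrac12K\operatorname{tr}\Sigma\;\vartheta .$$
Its second moment is at most three times its squared mean, so the Paley–Zygmund inequality gives (i).

**Part 2: Two filters.** Put $\omega=\Sigma_d^{-1/2}\pi_d$ and $A=\Sigma\omega^*$. Then $\bar e=A\omega e$ and $\|A\|^2\le\operatorname{tr}\Sigma$. Let $h=(h_1,\dots,h_p)$ be curves such that the $d\times p$ matrix $\beta=\omega h$ has rank $p$. Let $P_\beta$ project onto its columns, and set
$$D_1=h(\beta'\beta)^{-1}\beta',\qquad D_2=A(I-P_\beta).$$
Then $D_1\omega h=h$ and $D_2\omega h=0$.

Suppose $C_N=C_1+\sum_lw_l\,g_l\otimes g_l$, where $\operatorname{ran}C_1\subset\operatorname{span}h$. Using the filter $D_1\omega$ in $r_d$ and $D_2\omega$ in $s_d$ gives
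$$r_d\le\frac{\|D_1\|^2}T+\sum_lw_l\|g_l-D_1\omega g_l\|^2,\qquad s_d\le\frac{\|AP_\beta\|^2}T+\sum_lw_l\|D_2\omega g_l\|^2.\tag{11}$$

**Part 3: Upper bound.** After the rotation of Part 1, $C_N=\sum_{j,k}c_j\,b_{jk}\otimes b_{jk}$ with new independent $N(0,\Sigma)$ curves. Let $h$ consist of the $p$ curves with $c_j>1/(Td)$. Let $(w_l,g_l)$ list the other terms. Then
$$\bar\vartheta:=\frac p{Td}+\sum_lw_l=K\sum_j\min\Big\{c_j,\frac1{Td}\Big\}=O(\vartheta).$$
Since $T\vartheta\to0$, eventually $p\le d/4$ and $d-p-1\ge d/2$.

The matrix $\beta$ is standard Gaussian, so $\mathbb EP_\beta=(p/d)I$. We have $h=A\beta+h^\perp$, where the curves in $h^\perp$ are centered and independent of $\beta$ and of each other. Each has expected squared norm $\operatorname{tr}\Sigma-\|A\|^2$. By Lemma C.1(5),
$$\mathbb E\|D_1\|^2=\frac pd\|A\|^2+\frac{p}{d-p-1}\big(\operatorname{tr}\Sigma-\|A\|^2\big)\le\frac{2p}d\operatorname{tr}\Sigma .$$
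The $g_l$ are independent of $h$, so
$$\mathbb E\|g_l-D_1\omega g_l\|^2\le2\operatorname{tr}\Sigma+2\mathbb E\|D_1\|^2\le3\operatorname{tr}\Sigma,\qquad \mathbb E\|D_2\omega g_l\|^2\le\operatorname{tr}\Sigma .$$
By (11), $\mathbb E(r_d+s_d)\le4\bar\vartheta\operatorname{tr}\Sigma$. Finally,
$$q_d=\sum_{j,k}Tc_j\,(\omega b_{jk})'(I+T\omega C_N\omega^*)^{-1}(\omega b_{jk})\le\sum_{j,k}\min\{1,Tc_j\|\omega b_{jk}\|^2\},$$
so $\mathbb Eq_d\le Td\,\bar\vartheta$. Theorem 3.2 now gives (ii). □

### B.6 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* The range of $C^{1/2}$ consists of the vectors $h=\sum_j\alpha_j\sqrt{w_j}\,b_j$ with $\alpha\in\ell^2$. Let $(\sigma_l,\phi_l)$ be the eigenpairs of $\Sigma_K$, and put $z_l=(\sqrt{w_j/\sigma_l}\,\langle b_j,\phi_l\rangle)_j$. The $z_l$ are iid in $\ell^2$ with covariance $\operatorname{diag}(w)$.

By the strong law in Hilbert space, $L^{-1}\sum_{l\le L}z_l\otimes z_l\to\operatorname{diag}(w)$ almost surely in Hilbert–Schmidt norm. On this single event, every $\alpha\ne0$ satisfies
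$$\sum_l\langle h,\phi_l\rangle^2/\sigma_l=\sum_l\langle\alpha,z_l\rangle^2=\infty .$$
Hence $h\notin\operatorname{ran}\Sigma_K^{1/2}$. □

*Proof of Proposition 4.2.* With $\nu_j=(j-\frac12)\pi$, we have $\varphi_j(r)=\sqrt2\sin(\nu_jr)$ and eigenvalues $\nu_j^{-2}$. The entries of $\beta=\omega h$ are $\sqrt2\cos(\nu_jr_l)$ plus a sequence that is square-summable in $j$. Hence $\beta'\beta/d\to I_p$.

Also $A\beta=\pi_d^*\pi_dh$. So both $\|D_1\|^2$ and $\|AP_\beta\|^2$ are at most $\|h\|^2\|(\beta'\beta)^{-1}\|_\infty=O(1/d)$. By (11), $r_d+s_d=O(1/(Td))$. Since $q_d\le p$, Theorem 3.2 gives the claim. □

## C Technical Lemmas

**Lemma C.1.** *We use the following standard results.*

1. *(Yu et al., 2015, Theorem 2.) Let $A$ be positive semidefinite of rank $K$, and let $A'$ be symmetric. The sines of the principal angles between their leading $K$-dimensional eigenspaces are at most $2\sqrt K\|A'-A\|_\infty/\psi_K(A)$.*
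2. *(Vershynin, 2010, Corollary 5.35.) For $n_1\ge n_2$, the singular values of a standard Gaussian $n_1\times n_2$ matrix lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, with probability at least $1-2e^{-t^2/2}$.*
3. *(Gaussian concentration.) If $x\sim N(0,\Omega)$, then $\mathbb P(\|x\|>\sqrt{\operatorname{tr}\Omega}+t)\le\exp\{-t^2/(2\|\Omega\|_\infty)\}$.*
4. *(Anderson, 1955.) If $x$ is a centered Gaussian element of a Hilbert space and $y$ is nonrandom, then $\|x+y\|$ is stochastically at least $\|x\|$.*
5. *(Inverse Wishart mean.) If $\beta$ is a standard Gaussian $d\times p$ matrix with $d>p+1$, then $\mathbb E(\beta'\beta)^{-1}=I_p/(d-p-1)$.*
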